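\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage}
\usepackage{thmtools,thm-restate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{Approximating a monotone function by a monotone DNF takes $2^{n-\tilde\Theta(\sqrt n)}$ terms in the worst case, even with two-sided error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monotone Boolean function on $\{0,1\}^n$ is described by its minimal true points, and a monotone probability distribution by its values at the points of nonzero slack. We ask how short these descriptions can be made when a constant error is allowed in both directions.

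Blais, H{\aa}stad, Servedio and Tan showed that every monotone function is approximated by a monotone DNF with $2^{n-\Omega(\sqrt n)}$ terms. The best lower bound for two-sided error was $2^{\Omega(n/\log n)}$. We show that the upper bound is nearly exact: for every fixed error $\epsilon<1/2$, some monotone function needs a monotone DNF with $2^{n-O(\sqrt n\log^4 n)}$ terms.

For monotone distributions and any fixed $L_1$ error of at most $1/50$, we show that the worst-case number of points of nonzero slack in a monotone approximation is $2^{n-\tilde\Theta(n^{1/3})}$.

For DNFs that may use negations we prove weaker bounds: $2^{\Omega(n)}$ terms for every fixed $\epsilon<1/2$, and $2^{(1-\delta)n}$ terms where $\delta\to0$ as $\epsilon\to0$.
\end{abstract}

\section{Introduction}

\subsection{Approximating monotone functions}

One true point of a monotone function certifies every point above it. Rubinfeld and Vasilyan \cite{RV} turned this observation into algorithms for monotone distributions over the Boolean cube. For example, they estimate the support size by counting the points that lie above some sample. Their analysis builds on a structure theorem of Blais, H{\aa}stad, Servedio and Tan \cite{BHST}, and the same question underlies both papers: how many points does it take to generate a good approximation of a monotone object?

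We identify points of $\{0,1\}^n$ with subsets of $[n]$. The minimal true points of a monotone Boolean function are its \textbf{minterms}. They are the terms of its smallest monotone DNF.

\begin{definition}
A Boolean function $g$ is an \textbf{$\epsilon$-approximator} of $f$ if $\Pr_x[f(x)\ne g(x)]\le\epsilon$ for a uniformly random $x$. Errors in both directions are allowed.
\end{definition}

In \cite{BHST} it is shown that every monotone $f$ has an $\epsilon$-approximator that is a monotone DNF with $2^{n-\Omega_\epsilon(\sqrt n)}$ terms. That approximator also satisfies $g\le f$. Under this extra requirement the bound is nearly tight, because majority then needs $2^{n-O(\sqrt n\log n)}$ terms.

Two-sided error can help enormously. O'Donnell and Wimmer \cite{OW} approximate majority with only $2^{O_\epsilon(\sqrt n)}$ terms. The best lower bound for any monotone function, also from \cite{OW}, is $2^{\Omega(n/\log n)}$. The authors of \cite{BHST} asked whether the worst case is closer to $2^{n/\log n}$ or to $2^{n-\sqrt n}$. As far as we know, this gap has not been narrowed since, even for monotone DNFs. Our main result settles the question for monotone DNFs.

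\begin{restatable}{theorem}{thmMonotone}\label{thm:monotone}
For every fixed $0<\epsilon<1/2$ there are $c,C>0$ such that the following holds for all sufficiently large $n$. For every integer $w$ with $\ln^5 n\le w\le c\sqrt n$, there is a monotone CNF $f$ of width $w$ such that every monotone DNF that $\epsilon$-approximates $f$ has at least
\[
2^{\,n-C(n/w)\ln^4 n}
\]
terms. In particular, some monotone function needs $2^{n-O_\epsilon(\sqrt n\log^4 n)}$ terms.
\end{restatable}

Together with \cite{BHST}, this shows that the worst-case size is $2^{n-\tilde\Theta(\sqrt n)}$ for every fixed $\epsilon\in(0,1/2)$. Here $\tilde\Theta$ hides powers of $\log n$.

The dependence on $w$ is also nearly optimal. Every CNF of width $w$ has an \emph{exact} DNF with $2^{n-\Omega(n/w)}$ terms \cite{MRW}, and for a monotone function this DNF can be taken monotone \cite{Quine}. So in the worst case, converting a monotone CNF to a monotone DNF that is right on $51\%$ of the inputs is almost as expensive as converting it exactly. The situation is very different for functions that already have a narrow DNF \cite{LWZ}, or that have bounded relative boundary \cite{LM}.

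\subsection{Monotone distributions and DNFs with negations}

\subsubsection{Counting points of nonzero slack}

Rubinfeld and Vasilyan introduced slack as the real-valued counterpart of minterms.

\begin{definition}
Let $\phi:\{0,1\}^n\to[0,\infty)$ be monotone. A point $x$ is a \textbf{slack point} of $\phi$ if $\phi(x)>\max_{z\subsetneq x}\phi(z)$, where the maximum over no points is $0$.
\end{definition}

A function with $s$ slack points is a maximum of $s$ weighted monotone conjunctions. The structural lemma of \cite{RV} controls the levels on which an approximation of a monotone distribution has slack, and it leads to a learner with $2^{n-\Theta(n^{1/5})}$ samples. We determine how many slack points an approximation needs. The exponent is not the one for Boolean functions.

\begin{restatable}{theorem}{thmDist}\label{thm:dist}
Fix $0<\epsilon\le1/50$ and let $n$ be sufficiently large.
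\begin{enumerate}
\item There is a monotone probability distribution $\rho$ on $\{0,1\}^n$ such that every monotone $\phi\ge0$ with $\sum_x|\rho(x)-\phi(x)|\le\epsilon$ has at least $2^{n-O(n^{1/3}\log^4n)}$ slack points.
\item For every monotone probability distribution $\rho$, some such $\phi$ has at most $2^{n-\Omega_\epsilon(n^{1/3})}$ slack points.
\end{enumerate}
\end{restatable}

Part 1 is the substantial half. It does not bound the sample complexity of arbitrary learners. It does bound that of any learner whose output is monotone and has slack only at sampled points. One example is maximum likelihood over monotone distributions: at an unsampled slack point one could lower the value, renormalize, and raise the likelihood.

\subsubsection{Allowing negations}

Negations can help in approximating monotone functions \cite{BHST,Hirahara}, so Theorem~\ref{thm:monotone} says nothing about general DNFs. For these we prove the following, where $H$ is the binary entropy function.

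\begin{restatable}{theorem}{thmGeneral}\label{thm:general}
Fix $0<\epsilon<1/2$. For all sufficiently large $n$ there is a monotone $f$ such that every DNF that $\epsilon$-approximates $f$, with or without negations, has at least $2^{(1-2\epsilon)n/13}$ terms. If $\epsilon\le1/8$, it also has at least $\frac16\cdot2^{(1-H(\epsilon^{1/3}))n}$ terms.
\end{restatable}

This raises the lower bound of \cite{OW} to $2^{0.99n}$ for small constant error. We do not prove a bound of $2^{n-o(n)}$ for general DNFs at a fixed $\epsilon$, and that case remains open. The distinction can matter: parity is $\epsilon$-approximated by a DNF with $2^{(1-\Omega(\epsilon))n}$ terms \cite{BT}.

\subsection{Technical overview}

\subsubsection{Structural results}

All three lower bounds use the dual of Talagrand's random DNF \cite{Tal}. Let $\cW=(W_1,\dots,W_M)$ be independent uniformly random $w$-subsets of $[n]$, called \textbf{clauses}. A point \textbf{violates} a clause if it is disjoint from it. Put $f(x)=1$ when $x$ violates no clause. Let $L_k$ be the set of points of weight $k$. The average number of clauses violated by a point of $L_k$ is
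\[
\lambda_k=M\binom{n-k}{w}\Big/\binom nw .
\]
For a function $g$, let $\mu_g(k;\cW)$ be the mean of $g(y)$, where $j\in[M]$ is uniform and $y$ is uniform among the points of $L_k$ that violate $W_j$. Every such $y$ has $f(y)=0$.

\begin{definition}
Let $g$ be a monotone Boolean function. A point $x$ is \textbf{$K$-deep} if $g(S)=1$ for some $S\subseteq x$ with $|x\setminus S|=K$. Let $\alpha_g(h,K)$ be the fraction of points of $L_h$ that are $K$-deep.
\end{definition}

If $g$ has far fewer than $2^n/n^K$ minterms, then very few of its true points fail to be $K$-deep. Our main lemma says that $g$ then accepts points with a violated clause about as often as it accepts ordinary points. Throughout the paper,
\[
b=\lceil\ln n\rceil,\qquad d=b^2,\qquad t=b^7 .
\]

\begin{restatable}[Main Lemma]{lemma}{lemMain}\label{lem:main}
Let $w\le n^{2/3}$, $K\le n/4$ and $Kw\ge b^3n$. With probability $1-o(1)$ over $\cW$, the following holds for every monotone Boolean function $g$ and every integer $h\in[n/3,2n/3]$ with $\lambda_{h+t}\ge1/n$:
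\[
\mu_g(h+t;\cW)\ \ge\ \alpha_g(h,K)-6\sqrt{\frac{b^3n}{Kw}}-\frac3{\sqrt b}.
\]
\end{restatable}

The function $g$ may depend on $\cW$. A union bound over $g$ is not available, since $g$ can carry almost $2^n$ bits of information and $\cW$ carries far fewer.

\subsubsection{Proof ideas}

\paragraph{Nearly violated clauses (Theorem~\ref{thm:general}).}
A typical $x$ meets about $w^3$ clauses in exactly three elements. When $w^3\gg n$, these triples are spread evenly over $x$. Suppose a term satisfied by $x$ ignores a fraction $\gamma$ of the ones of $x$. Then it ignores a fraction $\gamma^3$ of the triples, and deleting an ignored triple produces an error. The idea of falsifying a clause that the term does not notice goes back to the argument for tribes in \cite{OW}.

This gives an error of only about $\gamma^3$, because different points $x$ may lead to the same errors. For Theorem~\ref{thm:monotone} we need an error close to $1/2$ when $\gamma$ is roughly $n^{-1/2}$.

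\paragraph{Moving free elements into a clause (Lemma~\ref{lem:main}).}
Assign to each deep point the first true point $K$ levels below it, and call the $K$ extra elements \emph{free}. We work with a density $\nu(x,q)$ that measures how often a $b$-set $q\subseteq x$ is free. Take a clause $W$ and a point that meets it in $d$ elements. We aim to reach a point whose whole intersection with $W$ is free.

First we exchange a free $b$-set for one that lies inside $W$. This hardly changes the distribution, because choosing the \emph{first} true point gives a typical free element about $K$ possible replacements. Then we delete the $d$ original elements of $W$, one at a time. On suitable levels, which an entropy argument finds, this hardly changes $\nu$.

We justify both steps for a uniformly random $W$ that is independent of $g$. Each step uses only a little information about $g$ near the current point, and that point nearly violates many clauses. Uniform convergence therefore transfers each step to the actual clauses.

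Several ingredients have precedents. Assigning each input to its first term is standard in switching lemmas and is central in \cite{LWZ}. Hiding a spread set in a random set comes from work on sunflowers \cite{ALWZ}, and our version is closest to the planting argument of \cite{MNSZ}. The search for levels where little changes follows the structural lemmas of \cite{BHST,RV}, with entropy in place of density.

\paragraph{From the lemma to Theorems~\ref{thm:monotone} and~\ref{thm:dist}.}
For Theorem~\ref{thm:monotone} we apply the lemma near level $n/2$. A size-bias recursion, as in the Stein--Chen method \cite{BHJ}, then gives error $1/2-O(c)$. For Theorem~\ref{thm:dist} we place the distribution just above level $n/2+n^{2/3}$. There its mass occupies only about $n^{1/3}$ levels, so we can use clauses of width about $n^{2/3}$.

\section{Preliminaries}

Random sets and elements are uniform unless stated otherwise. We write $x\cup a$ and $x\setminus a$ for adding and deleting one element. As in \cite{RV}, $\mu_g(k)$ is the average of $g$ over $L_k$. All asymptotic statements are for $n\to\infty$, uniformly in $w$, $K$ and $M$.

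\begin{definition}
The probability that a random $k$-set and a random $w$-set share exactly $m$ elements is
\[
p(k,m)=\binom km\binom{n-k}{w-m}\Big/\binom nw .
\]
It is the same if either set is fixed, and $\lambda_k=Mp(k,0)$. We write $X(x)$ for the number of indices $j$ such that $x$ violates $W_j$.
\end{definition}

\begin{fact}\label{fact:shallow}
If a monotone Boolean function has $s$ minterms, then at most $sn^K$ of its true points are not $K$-deep.
\end{fact}

Indeed, each such point is a minterm together with fewer than $K$ further elements. The next fact is a standard uniform convergence bound. We derive it in Appendix~\ref{app:sampling}.

\begin{fact}\label{fact:sampling}
Let $\xi,\xi_1,\dots,\xi_M$ be i.i.d. Let $\cT$ be a finite nonempty family of functions $\tau$ with $0\le\tau\le B$ and $\E\tau(\xi)\le1$. Suppose $\beta:=B\ln(2|\cT|)/M\le1$. Then
\[
\E\sup_{\sigma,\sigma'}\bigg|\frac1M\sum_{j=1}^M|\sigma(\xi_j)-\sigma'(\xi_j)|-\E|\sigma(\xi)-\sigma'(\xi)|\bigg|=O(\sqrt\beta),
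\]
where $\sigma$ and $\sigma'$ range over the convex hull of $\cT\cup\{0\}$.
\end{fact}

Theorems~\ref{thm:monotone} and~\ref{thm:general} use the \textbf{balanced} parameters
\[
\ln n\le w\le\sqrt n,\qquad M=\lceil2^w\ln2\rceil,\qquad\lambda:=M2^{-w}\in[\ln2,1].
\]
For every $\cW$, Harris's inequality gives $\Pr[f=1]\ge(1-2^{-w})^M=1/2-o(1)$.

\begin{definition}
A \textbf{planted pair} $(j,y)$ consists of a uniform $j\in[M]$ and a uniform $y\subseteq[n]\setminus W_j$. It is \textbf{isolated} if $y$ violates no clause $W_i$, $i\ne j$, that meets $W_j$.
\end{definition}

The point $y$ has density $X(y)/\lambda$ with respect to the uniform distribution. If the pair is isolated, then $X(y)=X(x)+1$ whenever $y\subsetneq x\subseteq y\cup W_j$.

\begin{claim}\label{claim:isolated}
For balanced parameters, with probability at least $1/2$ over $\cW$, a planted pair is isolated with probability at least $1-8w^2/n$.
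\end{claim}

\begin{proof}
Let $I=|W_1\cap W_2|$. Counting subsets of the intersection gives $\E2^I\le\sum_i\binom wi(w/n)^i\le e^{w^2/n}$. Averaged over $\cW$, the probability that the pair is not isolated is at most
\[
M\,\E\big[2^{I-w}\one_{I\ge1}\big]\le2\lambda(\E2^I-1)\le4w^2/n .
\]
Now apply Markov's inequality.
\end{proof}

\begin{claim}\label{claim:stein}
Fix $\cW$ with balanced parameters, and any Boolean function $g$. Suppose a planted pair $(j,y)$ is coupled with a point $x$ whose law is within total variation distance $\eta_1$ of uniform. Suppose that with probability at least $1-\eta_2$ we have both $g(y)\ge g(x)$ and $X(y)=X(x)+1$. Then $\Pr[f\ne g]\ge1/2-\eta_1-\eta_2-o(1)$.
\end{claim}

\begin{proof}
Let $u_k$ be the uniform measure of the set $\{g=1,\ X=k\}$. By hypothesis there are $e_k\ge0$ with $\sum_ke_k\le\eta_1+\eta_2$ such that
\[
\frac k\lambda u_k=\Pr[g(y)=1,\ X(y)=k]\ge u_{k-1}-e_k\qquad(k\ge1).
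\]
By induction,
\[
u_k\ge\frac{\lambda^k}{k!}u_0-\sum_{i=1}^k\frac{\lambda^{k-i+1}}{(k-i+1)!}e_i .
\]
Summing gives $\sum_{k\ge1}u_k\ge(e^\lambda-1)(u_0-\eta_1-\eta_2)$. The left side is nonnegative and $e^\lambda-1\ge1$, so $\sum_{k\ge1}u_k\ge u_0-\eta_1-\eta_2$. Hence
\[
\Pr[f\ne g]=\Pr[f=1]-u_0+\sum_{k\ge1}u_k\ge\Pr[f=1]-\eta_1-\eta_2.\qedhere
\]
\end{proof}

\section{A lower bound for monotone DNFs}

We first deduce the main theorem from Lemma~\ref{lem:main}, and then prove the lemma.

\thmMonotone*

\begin{proof}
Let $c\le1$ be a small constant. Use the balanced parameters and put $K=\lceil b^3n/(c^2w)\rceil$. For large $n$ we have $K\le n/4$. Fix $\cW$ satisfying both Lemma~\ref{lem:main} and Claim~\ref{claim:isolated}. Let $g$ be a monotone DNF with at most $2^n/n^{K+1}$ terms.

Choose $x\in\{0,1\}^n$ and $j\in[M]$ independently, and put $y=x\setminus W_j$. Then $(j,y)$ is a planted pair. The weight $k=|y|$ has law $\mathrm{Bin}(n-w,1/2)$ and is independent of $j$, so $\E g(y)=\E\mu_g(k;\cW)$. With probability $1-o(1)$ we have $|k-n/2|\le\sqrt{n\ln n}$, and then
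\[
\lambda_k\ge M\Big(\frac{n-k-w}{n}\Big)^w\ge\lambda\Big(1-4\sqrt{\tfrac{\ln n}{n}}\Big)^{\sqrt n}\ge\frac1n .
\]
Applying the lemma with $h=k-t$ gives
\[
\E g(y)\ge\E\,\alpha_g(k-t,K)-6c-o(1),
\]
where $\alpha_g$ is taken to be zero on negative levels.

The weight $|x|$ equals $k$ plus an independent variable with values in $[0,w]$. The law of $k$ is unimodal with largest atom $O(1/\sqrt n)$, so shifting it by one moves it by $O(1/\sqrt n)$ in total variation. Hence the laws of $k-t$ and $|x|$ are within $O((w+t)/\sqrt n)=O(c)+o(1)$. By Fact~\ref{fact:shallow},
\[
\E g(y)\ge\Pr[x\text{ is $K$-deep}]-O(c)-o(1)\ge\E g(x)-O(c)-o(1).
\]
Since $g(y)\le g(x)$ always, we get $g(y)=g(x)$ with probability $1-O(c)-o(1)$. Also $X(y)=X(x)+1$ with probability at least $1-8c^2-2^{-w}$.

Claim~\ref{claim:stein} now gives $\Pr[f\ne g]\ge1/2-O(c)-o(1)$, with an absolute implied constant. This exceeds $\epsilon$ if $c$ is small enough. So every monotone DNF that $\epsilon$-approximates $f$ has more than $2^n/n^{K+1}=2^{n-O_\epsilon((n/w)\ln^4n)}$ terms.
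\end{proof}

\subsection{Main lemma}

\lemMain*

Call $h$ \textbf{admissible} if $n/3\le h\le2n/3$ and $\lambda_{h+t}\ge1/n$. The hypotheses imply $w\ge4b^3$ and $K\ge2b$. The following definitions depend on $g$ and on an admissible $h$. Write $\alpha=\alpha_g(h,K)$, and say ``deep'' for ``$K$-deep''.

Fix an ordering of $L_{h-K}$. For a deep point $x_0\in L_h$, let $S(x_0)$ be the first $S\in L_{h-K}$ with $S\subseteq x_0$ and $g(S)=1$. Its \textbf{free set} is $F(x_0)=x_0\setminus S(x_0)$. If $x_0$ is not deep, put $F(x_0)=\emptyset$. For $x\in L_k$ with $k\ge h$, and a $b$-set $q\subseteq x$, define
\[
\nu(x,q)=\frac{\binom kb}{\binom Kb}\ \Pr_{x_0\subseteq x,\ |x_0|=h}\big[q\subseteq F(x_0)\big].
\]
This is the density, with respect to uniform pairs $(x,q)$, of the output of the following experiment. Choose $x_0\in L_h$ and abort if it is not deep. Choose a $b$-set $q\subseteq F(x_0)$, and add $k-h$ random elements to $x_0$ to obtain $x$. We use three properties.
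\begin{itemize}
\item[(N1)] If $\nu(x,q)>0$, then $g(x\setminus q)=1$.
\item[(N2)] We have $0\le\nu\le D:=(2n/K)^b\le n^b$. For each $x$, $\E_q\nu(x,q)\le1$. On each level, $\E_{x,q}\nu(x,q)=\alpha$.
\item[(N3)] If $|x|>h$, then $\nu(x,q)=\E_{a\in x\setminus q}\,\nu(x\setminus a,q)$.
\end{itemize}
The first two are immediate. For (N3), choose $x_0$ by first deleting a random $a\in x$. The case $a\in q$ contributes nothing, and $\binom kb\frac{k-b}{k}=\binom{k-1}{b}$.

For $k>h$, define
\[
\delta_k=\E\,|\nu(x,q)-\nu(x\setminus a,q)|,
\]
where $x\in L_k$, the $b$-set $q\subseteq x$, and $a\in x\setminus q$ are random.

\begin{claim}[Quiet levels]\label{claim:quiet}
There is an $\ell$ with $h\le\ell\le h+t-d$ and $\sum_{k=\ell+1}^{\ell+d}\delta_k\le\sqrt{3/b}$.
\end{claim}

For $|v|\ge h$ and a set $U$ disjoint from $v$, define the following averages over $b$-sets $q$:
\[
\bar\nu(v;U)=\E_{q\subseteq U}\,\nu(v\cup q,q),\qquad\bar\nu(v)=\bar\nu(v;[n]\setminus v).
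\]

\begin{claim}[Exchange]\label{claim:exchange}
Let $h\le k\le h+t$, and let $v,U$ be random disjoint sets of sizes $k$ and $w-d$. Then
\[
\E\,|\bar\nu(v;U)-\bar\nu(v)|\le6\sqrt{b^3n/(Kw)} .
\]
\end{claim}

Neither claim involves $\cW$. To bring in the clauses, we define two laws on pairs $(x,W)$. Under the \textbf{real law} $\cP_{k,m}$, we take $W=W_j$ for a random $j$, and then a random $x\in L_k$ subject to $|x\cap W|=m$. The \textbf{ideal law} $\cI_{k,m}$ is the same, except that $W$ is a uniformly random $w$-set. We compare them on two statistics:
\begin{align*}
\Psi_1(x,W)&=\E_{q\subseteq x\cap W,\ a\in(x\cap W)\setminus q}\,|\nu(x,q)-\nu(x\setminus a,q)|,\\
\Psi_2(v,W)&=\min\big\{\bar\nu(v;W\setminus v),\ \nu^{\rm out}(v,W)\big\},
\end{align*}
where
\[
\nu^{\rm out}(v,W)=\E_{q\subseteq[n]\setminus v}\big[\nu(v\cup q,q)\,\one_{q\cap W=\emptyset}\big]\le\bar\nu(v).
\]
For $m>b$, the mean of $\Psi_1$ under $\cI_{k,m}$ is $\delta_k$.

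\begin{claim}[Transfer]\label{claim:transfer}
With probability $1-o(1)$ over $\cW$, the following hold for all monotone $g$, all admissible $h$, and all $h<k\le h+t$.
\begin{enumerate}
\item[(a)] $\E_{\cP_{k,m}}\Psi_1\le\delta_k+1/n$ for every $b<m\le b+d$.
\item[(b)] $\E_{\cP_{k,d}}\Psi_2\ge\E_{\cI_{k,d}}\Psi_2-1/n$.
\end{enumerate}
\end{claim}

The three claims are proved in the subsections below.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Fix $\cW$ as in Claim~\ref{claim:transfer}. Fix $g$ and an admissible $h$, and take $\ell$ from Claim~\ref{claim:quiet}. Choose a random clause $W=W_j$, a random $y\in L_{\ell-b}$ disjoint from $W$, and a random $d$-set $Q\subseteq W$. Put $v=y\cup Q$. Then $(v,W)$ has law $\cP_{k,d}$ with $k=\ell-b+d\in(h,h+t]$. We bound $\E[g(y)\Psi_2(v,W)]$ from below and from above.

\emph{Step 1: the mean of $\Psi_2$ is nearly $\alpha$.} Pointwise,
\[
\Psi_2(v,W)\ge\bar\nu(v)-|\bar\nu(v;W\setminus v)-\bar\nu(v)|-\big(\bar\nu(v)-\nu^{\rm out}(v,W)\big).
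\]
Under the ideal law, $v$ and $W\setminus v$ are random disjoint sets. The first term then has mean $\alpha$, and Claim~\ref{claim:exchange} bounds the second. The third has mean at most $4bw/n$, since a fixed $b$-set outside $v$ meets $W$ with at most this probability. By Claim~\ref{claim:transfer}(b), under the real law,
\begin{equation}\label{eq:step1}
\E\Psi_2(v,W)\ge\alpha-6\sqrt{\frac{b^3n}{Kw}}-\frac{4bw+1}{n}.
\end{equation}

\emph{Step 2: little of this mean comes from points with $g(y)=0$.} For $0\le i\le d$, let
\[
\omega_i(y,W)=\E_{Q_i,q}\,\nu(y\cup Q_i\cup q,\ q),
\]
where $Q_i$ and $q$ are random disjoint subsets of $W$ of sizes $i$ and $b$. We can obtain $Q_{i-1}$ by deleting a random element of $Q_i$. The pair $(y\cup Q_i\cup q,W)$ has law $\cP_{\ell+i,b+i}$. So Claim~\ref{claim:transfer}(a) gives
\[
\E|\omega_i-\omega_{i-1}|\le\E_{\cP_{\ell+i,b+i}}\Psi_1\le\delta_{\ell+i}+1/n .
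\]
By (N1), $\omega_0(y,W)=0$ whenever $g(y)=0$. Also $\omega_d=\E_Q\,\bar\nu(v;W\setminus v)\ge\E_Q\Psi_2(v,W)$. Therefore
\begin{equation}\label{eq:step2}
\E\big[(1-g(y))\Psi_2(v,W)\big]\le\E|\omega_d-\omega_0|\le\sqrt{3/b}+d/n .
\end{equation}

\emph{Step 3: the rest is essentially at most $\mu_g(\ell;\cW)$.} Let $q'$ be a random $b$-subset of $[n]\setminus(y\cup W)$, and put $y'=y\cup q'$. Since $\Psi_2\le\nu^{\rm out}$ and $g(y)\le g(y')$,
\[
\E\big[g(y)\Psi_2(v,W)\big]\le\E\big[g(y')\,\nu(y'\cup Q,q')\big].
\]
The point $y'$ is uniform among the points of $L_\ell$ disjoint from $W$. Given $(y',W,Q)$, the set $q'$ is a uniform $b$-subset of $y'$. By (N2), the conditional mean of $\nu(y'\cup Q,q')$ is at most $\binom{\ell+d}{b}/\binom\ell b=1+O(bd/n)$. Hence
\begin{equation}\label{eq:step3}
\E\big[g(y)\Psi_2(v,W)\big]\le\mu_g(\ell;\cW)+O(bd/n).
\end{equation}

Finally, $\mu_g(\ell;\cW)\le\mu_g(h+t;\cW)$, since adding random elements outside $W$ cannot decrease $g$. Combining this with \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3} proves the lemma, because $\sqrt{3/b}+O(bw/n)\le3/\sqrt b$ for large $n$.
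\end{proof}

\subsection{Proof of Claim~\ref{claim:quiet}}

Let $\Phi_k=\E[\nu(x,q)\ln\nu(x,q)]$ for random $x\in L_k$ and $q\subseteq x$, with $0\ln0=0$. By (N2),
\[
-1/e\le\Phi_k\le\ln D\le b^2 .
\]
View $\nu(x\setminus a,q)$ and $\nu(x,q)$ as functions of the triple $(x,q,a)$. Both are nonnegative and have mean $\alpha\le1$. Pinsker's inequality gives
\[
\delta_k^2\le2\,\E\Big[\nu(x\setminus a,q)\ln\frac{\nu(x\setminus a,q)}{\nu(x,q)}\Big]=2(\Phi_{k-1}-\Phi_k),
\]
where the equality uses (N3). Thus $\sum_{k=h+1}^{h+t}\delta_k^2\le3b^2$.

Split these $t$ levels into $t/d$ blocks of $d$ consecutive levels. On some block, $\sum\delta_k^2\le3b^2d/t$. By Cauchy--Schwarz, that block satisfies $\sum\delta_k\le\sqrt{3b^2d^2/t}=\sqrt{3/b}$. \qed

\subsection{Proof of Claim~\ref{claim:exchange}}

Let $r=\lfloor w/(2b)\rfloor$, so that $r\ge w/(4b)$ and $br\le w-d$. For $0\le i\le b$, Experiment $i$ is the following.
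\begin{enumerate}
\item Choose $x_0\in L_h$, and abort if it is not deep. Choose distinct $a_1,\dots,a_b\in F(x_0)$. Put $q=\{a_1,\dots,a_b\}$, $v_0=x_0\setminus q$ and $A=[n]\setminus v_0$.
\item Choose independent sequences $T_1,\dots,T_b\in A^r$. For each $j\le i$, overwrite a random position of $T_j$ with $a_j$.
\item Choose a $(w-d)$-set $U\subseteq A$ that contains all entries of $T_1,\dots,T_b$.
\item Choose $R\subseteq A\setminus U$ of size $k-h+b$. Output $(v,U)$, where $v=v_0\cup R$.
\end{enumerate}
Each experiment defines a measure of total mass $\alpha$ on pairs $(v,U)$. Densities below are with respect to uniform disjoint pairs.

\paragraph{The first and last experiments.}
In Experiment $0$, $U$ and $R$ are uniform disjoint subsets of $A$. So $U$ is uniform given $v$, and the output has a density $\psi(v)$ that depends only on $v$.

In Experiment $b$, symmetry shows that $U$ is a uniform superset of $q$ in $A$. So $U\setminus q$ and $R$ are uniform disjoint subsets of $[n]\setminus x_0$. By the description of $\nu$ as a density, the triple $(v,q,U\setminus q)$ has density $\nu(v\cup q,q)$ with respect to uniform disjoint triples. Hence $(v,U)$ has density $\bar\nu(v;U)$.

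\paragraph{A free element has many replacements.}
For $z\in L_{h-1}$, let
\[
\Gamma(z)=\{a\notin z:\ a\in F(z\cup a)\}.
\]
If $a\in\Gamma(z)$, then $S(z\cup a)\subseteq z$. Since $S(z\cup a)$ is the first true point of $L_{h-K}$ inside $z\cup a$, it is also the first one inside $z$. So the set $F(z\cup a)\setminus a$ is the same for all $a\in\Gamma(z)$.

Fix $i\ge1$ and put $z=x_0\setminus a_i$. All outcomes of step 1 that do not abort are equally likely. By the previous paragraph, $a_i$ is therefore uniform on $\Gamma(z)$ given $v_0$ and $(a_j)_{j\ne i}$. Moreover, each $z$ occurs with probability $|\Gamma(z)|/(K|L_h|)$. Counting aborted runs as zero, we get
\begin{equation}\label{eq:degree}
\E\frac1{|\Gamma(z)|}\le\frac{|L_{h-1}|}{K|L_h|}=\frac{h}{K(n-h+1)}\le\frac2K .
\end{equation}

\paragraph{Consecutive experiments are close.}
Condition on $v_0$ and $(a_j)_{j\ne i}$. Experiments $i-1$ and $i$ differ only in the law of $T_i$, which is conditionally independent of the other sequences. In Experiment $i-1$ it is uniform on $A^r$. In Experiment $i$ its density is
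\[
\frac1r\sum_{s=1}^r\frac{|A|}{|\Gamma(z)|}\,\one\big[T_i(s)\in\Gamma(z)\big].
\]
Under the uniform law, this expression has mean $1$ and variance at most $n/(r|\Gamma(z)|)$. So the conditional $L_1$ distance is at most $\sqrt{n/(r|\Gamma(z)|)}$. Steps 3 and 4 cannot increase it. By \eqref{eq:degree} and Jensen's inequality, the two output measures are within $\sqrt{2n/(rK)}$ in $L_1$.

Summing over $i$ gives
\[
\E|\bar\nu(v;U)-\psi(v)|\le b\sqrt{2n/(rK)}\le3\sqrt{b^3n/(Kw)} .
\]
Since $\bar\nu(v)=\E_U\bar\nu(v;U)$, the same bound holds for $\E|\bar\nu(v)-\psi(v)|$. The triangle inequality finishes the proof. \qed

\subsection{Proof of Claim~\ref{claim:transfer}}

Fix an admissible $h$, a level $h<k\le h+t$, and $b<m\le b+d$. Write $p=p(k,m)$. For any statistic $\Psi$,
\begin{equation}\label{eq:empirical}
\E_{\cP_{k,m}}\Psi=\E_{x\in L_k}\bigg[\frac1M\sum_{j=1}^M\chi_x(W_j)\Psi(x,W_j)\bigg],\qquad\text{where }\chi_x(W)=\frac{\one[|x\cap W|=m]}{p}.
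\end{equation}
Replacing the average over $j$ by the expectation over a uniform $W$ gives $\E_{\cI_{k,m}}\Psi$.

For a fixed $x$, call the absolute difference between these two inner averages, maximized over $g$, the \emph{discrepancy} at $x$. We show that its expectation over $\cW$ is $n^{-\omega(1)}$ in both cases. The claim then follows by averaging over $x$, summing over the at most $n^3$ triples $(h,k,m)$, and applying Markov's inequality.

First we count the nearly violated clauses. Since $k\ge n/3$ and $m\le w/2$,
\begin{equation}\label{eq:many}
Mp=\lambda_k\binom km\frac{\binom{n-k}{w-m}}{\binom{n-k}{w}}\ge\lambda_k\Big(\frac km\cdot\frac{w}{2(n-k)}\Big)^m\ge\frac1n\Big(\frac{w}{4m}\Big)^m .
\end{equation}
Here we used $\lambda_k\ge\lambda_{h+t}\ge1/n$. The last expression increases with $m$ for $m\le2b^2$, because $w\ge4b^3$.

\paragraph{Part (a).}
Let $\xi=(W,q,a)$, where $W$ is a random $w$-set. If $|x\cap W|=m$, then $q$ is a random $b$-subset of $x\cap W$ and $a$ is a random further element of $x\cap W$. Otherwise $q$ and $a$ play no role. Extend each clause $W_j$ to an independent copy $\xi_j$ of $\xi$. Let $\cT$ consist of the functions
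\[
\chi_x(W)\frac{\binom kb}{\binom Kb}\one[q\subseteq F]\qquad\text{and}\qquad\chi_x(W)\frac{\binom{k-1}b}{\binom Kb}\one[q\subseteq F_a].
\]
Here $F$ ranges over the $K$-subsets of $x$, and $(F_a)_{a\in x}$ ranges over all families in which each $F_a$ is empty or a $K$-subset of $x\setminus a$.

The family $\cT$ does not depend on $g$, and $\ln(2|\cT|)\le n^2$. Its members are bounded by $D/p$. They have mean at most $1$, because $(q,a)$ is uniform in $x$ given $|x\cap W|=m$. For every $g$, both $\chi_x(W)\nu(x,q)$ and $\chi_x(W)\nu(x\setminus a,q)$ lie in the convex hull of $\cT\cup\{0\}$. For the second function, take $F_a=F(x_0)$ for a random $h$-set $x_0\subseteq x\setminus a$, independently for each $a$.

By \eqref{eq:many}, Fact~\ref{fact:sampling} applies with
\[
\beta\le\frac{Dn^2}{Mp}\le n^3\Big(\frac{2n}{K}\cdot\frac{4b}{w}\Big)^b\le n^3\Big(\frac8{b^2}\Big)^b=n^{-\omega(1)}.
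\]
Averaging over the auxiliary choices of $q$ and $a$ turns the empirical mean in Fact~\ref{fact:sampling} into the inner average of \eqref{eq:empirical} for $\Psi_1$. By Jensen's inequality, this averaging does not increase the expected supremum. So the expected discrepancy is $O(\sqrt\beta)=n^{-\omega(1)}$.

\paragraph{Part (b).}
Now $m=d$, and \eqref{eq:many} gives $Mp\ge b^{b^2}/n$. For fixed $x$, the function $\Psi_2(x,\cdot)$ is determined by the at most $n^b$ numbers $\nu(x\cup q,q)$. Each of these is determined by an integer between $0$ and $2^n$.

Let $\cT$ be the family of all functions $W\mapsto\chi_x(W)\Psi_2(x,W)/D$ that arise from some $g$. Then $\ln(2|\cT|)\le n^{b+1}$. Its members are bounded by $1/p$ and have mean at most $1$. Fact~\ref{fact:sampling}, used with $\sigma'=0$, bounds the expected discrepancy by
\[
O\Big(D\sqrt{n^{b+1}/(Mp)}\Big)=O\big(n^{2b}\,b^{-b^2/2}\big)=O\big(e^{2b^2}b^{-b^2/2}\big)=n^{-\omega(1)}.
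\]
This proves the claim. \qed

\section{Approximating monotone probability distributions}

We now apply Lemma~\ref{lem:main} away from the middle of the cube.

\thmDist*

\subsection{The lower bound}

Put
\[
h_0=\lceil n/2+n^{2/3}\rceil,\qquad\theta=\lceil n^{1/3}\rceil,\qquad w=\lfloor n^{2/3}/100\rfloor,\qquad K=\lceil10^6b^3n/w\rceil,
\]
and $M=\lceil0.7/p(h_0,0)\rceil\ge0.7\cdot2^w$. Let $J=\{h_0,\dots,h_0+\theta\}$ and $Z=\sum_{k\ge h_0}|L_k|$.

The ratio $|L_{k+1}|/|L_k|$ is at most $\exp(-4n^{-1/3})$ for all $k\ge h_0$. So the levels above $J$ contain at most $e^{-4}Z$ points. For $k\in J$ the ratio is at least $1-5n^{-1/3}$, so each level in $J$ has $O(Z/\theta)$ points. Since $t=o(\theta)$,
\begin{equation}\label{eq:window}
\sum_{k=h_0+t}^{h_0+\theta}|L_k|\ge0.98Z .
\end{equation}

From $\lambda_{k+1}/\lambda_k=1-w/(n-k)$ we get $\lambda_k\in[0.68,0.71]$ for $k\in J$. Over the choice of $\cW$, the mean of $\mu_f(k)$ is $(1-\lambda_k/M)^M=e^{-\lambda_k}+o(1)$. Changing one clause changes $\mu_f(k)$ by at most $\lambda_k/M$, so its variance is at most $1/M$ by the Efron--Stein inequality. We may therefore fix $\cW$ so that Lemma~\ref{lem:main} holds and $\mu_f(k)\in[0.49,0.51]$ for all $k\in J$.

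Let $\rho$ be uniform on $A=\{x:\ f(x)=1,\ |x|\ge h_0\}$. This is a monotone distribution, and $|A|\le Z$. Suppose $\phi$ is monotone and has at most
\[
s=|L_{h_0+\theta}|/n^{K+1}=2^{n-O(n^{1/3}\log^4n)}
\]
slack points. Let $g(x)=1$ when $\phi(x)\ge1/(2|A|)$. Every minterm of $g$ is a slack point of $\phi$. Let $e_k$ be the fraction of $L_k$ on which $f\ne g$.

Let $h_0+t\le k\le h_0+\theta$. By Lemma~\ref{lem:main} and Fact~\ref{fact:shallow},
\[
\mu_g(k;\cW)\ge\mu_g(k-t)-0.006-o(1)\ge0.48-e_{k-t}.
\]
On the other hand, $gX\le\one[f\ne g]+X-1+f$ at every point. Averaging this over $L_k$ gives
\[
\lambda_k\,\mu_g(k;\cW)\le e_k+\lambda_k-1+\mu_f(k)\le e_k+0.22 .
\]
Together these give $e_k+e_{k-t}\ge0.68\cdot0.48-0.22>0.1$.

Multiply by $|L_k|$ and sum over $k$. Using $|L_k|\le|L_{k-t}|$ and \eqref{eq:window}, we find that $f$ and $g$ differ on at least $0.049Z$ points of weight at least $h_0$. At each of them, $|\rho-\phi|\ge1/(2|A|)\ge1/(2Z)$. Hence $\sum_x|\rho(x)-\phi(x)|>1/50$. \qed

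\subsection{The upper bound}

We keep a random set of generating points, as in \cite{BHST}. Let $r=\lfloor\epsilon n^{1/3}/32\rfloor$. The interval $[n/2+n^{2/3},\,n/2+2n^{2/3}]$ contains $\Omega(n^{1/3})$ disjoint blocks of $r$ levels. So it contains a level $h_1$ such that the levels $h_1-r,\dots,h_1-1$ have total mass $o(1)$ under $\rho$.

Keep every point of weight below $n/3$ or at least $h_1$. Keep each other point independently with probability $2^{-r}\ln(8/\epsilon)$. By Hoeffding's inequality, the expected number of kept points is $2^{n-\Omega_\epsilon(n^{1/3})}$. Define
\[
\phi(x)=\max\{\rho(z):\ z\subseteq x,\ z\text{ is kept}\}.
\]
Then $\phi$ is monotone and $0\le\phi\le\rho$. It equals $\rho$ at kept points, and all of its slack points are kept.

Let $x\in L_h$ with $n/3\le h<h_1$. It has at least $2^r$ subsets of size $h-r$, so one of them is kept with probability at least $1-\epsilon/8$. Given this event, a random kept subset of that size is uniform among all of them. Hence
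\[
\E\sum_{x\in L_h}\phi(x)\ge(1-\epsilon/8)\,|L_h|\,\mu_\rho(h-r).
\]
For $i\le h_1$ we have $|L_i|/|L_{i-1}|\ge1-8n^{-1/3}$, so $|L_h|\ge(1-\epsilon/4)|L_{h-r}|$. Summing over all levels gives $\E\sum_x\phi(x)\ge1-3\epsilon/8-o(1)$.

The expected $L_1$ error is therefore at most $0.4\epsilon$. By Markov's inequality, with positive probability the error is at most $\epsilon$ and the number of kept points is at most twice its mean. \qed

\section{A lower bound for DNFs with negations}

This section does not use Lemma~\ref{lem:main}.

\thmGeneral*

\begin{proof}
Use the balanced parameters with $w=\lceil n^{2/5}\rceil$. Let $(j,y)$ be a planted pair, let $q$ be a random $3$-subset of $W_j$, and put $x=y\cup q$. Call a point \emph{central} if its weight is within $\sqrt{n\ln n}$ of $n/2$.

\begin{claim}\label{claim:triples}
With probability $1-o(1)$ over $\cW$, uniformly over all central $z$ and all $F\subseteq z$,
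\[
\Pr[x=z,\ q\subseteq F]=2^{-n}\big((2|F|/n)^3\pm o(1)\big).
\]
\end{claim}

\begin{proof}
Let $\Lambda=\lambda\binom w3=\Theta(n^{6/5})$. The probability equals $2^{-n}N/\Lambda$, where $N$ counts the clauses whose intersection with $z$ is a $3$-subset of $F$. Over the choice of $\cW$, $N$ is binomial with mean $Mp(|z|,3)\binom{|F|}3/\binom{|z|}3$.

The number $p(|z|,3)$ is $\binom w3$ times a product of $w$ factors, each of the form $\frac12(1+O(\sqrt{\ln n/n}))$. So $Mp(|z|,3)=(1+o(1))\Lambda$, and $\E N=\Lambda((2|F|/n)^3\pm o(1))$. By the Chernoff bound, $|N-\E N|>\Lambda/\ln n$ has probability $\exp(-\Omega(\Lambda/\ln^2n))$. A union bound over the at most $3^n$ pairs $(z,F)$ proves the claim.
\end{proof}

Fix $\cW$ satisfying Claims~\ref{claim:isolated} and~\ref{claim:triples}. Taking $F=z$ shows that $x$ is within $o(1)$ of uniform in total variation. Also $X(y)=X(x)+1$ with probability $1-o(1)$.

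Let $g$ be a DNF with $s$ terms that $\epsilon$-approximates $f$. For each $z$ with $g(z)=1$, choose a term that $z$ satisfies. Let $F(z)$ be the set of elements of $z$ whose variables do not occur in that term. If $g(x)=1$ and $q\subseteq F(x)$, then $y$ satisfies the same term, so $g(y)=1$.

For the first bound, suppose $s\le2^{(1-2\epsilon)n/13}$, and put $\gamma=2(1-2\epsilon)/25$. The terms with at least $\gamma n$ literals cover at most a fraction $s2^{-\gamma n}=o(1)$ of the cube. Every other central $z$ with $g(z)=1$ has $|F(z)|\ge(1/2-\gamma-o(1))n$. By Claim~\ref{claim:triples},
\[
\Pr[g(y)<g(x)]\le1-(1-2\gamma)^3+o(1)\le6\gamma+o(1).
\]
Claim~\ref{claim:stein} gives $\Pr[f\ne g]\ge1/2-6\gamma-o(1)>\epsilon$, a contradiction.

For the second bound, let $\epsilon\le1/8$. Let $G$ be the set of $z$ with $f(z)=g(z)=1$ and $|F(z)|\ge\epsilon^{1/3}n$. Suppose $x\in G$, $q\subseteq F(x)$, and the planted pair is isolated. Then $g(y)=1$ and $X(y)=1$. Such points $y$ are errors of $g$, and $y$ has density $1/\lambda$ on them. Hence
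\[
8\epsilon\,\frac{|G|}{2^n}-o(1)\le\Pr[g(y)=1,\ X(y)=1]\le\frac{\epsilon}{\ln2},
\]
so $|G|\le0.19\cdot2^n$ for large $n$.

Thus at least $(1/2-\epsilon-0.19-o(1))2^n\ge2^n/6$ points $z$ have $g(z)=1$ and $|F(z)|<\epsilon^{1/3}n$. Each is the union of $F(z)$ and the set of unnegated variables of its term. Since $\epsilon^{1/3}\le1/2$, there are at most $s\,2^{H(\epsilon^{1/3})n}$ such unions. The bound follows.
\end{proof}

\appendix
\section{Proof of Fact~\ref{fact:sampling}}\label{app:sampling}

Let $\varepsilon_1,\dots,\varepsilon_M$ be independent uniform signs. The contraction inequality \cite[Theorem 4.12]{LT} states that for a bounded set $V\subseteq\mathbb R^M$ and a $1$-Lipschitz function $\varphi$ with $\varphi(0)=0$,
\[
\E\sup_{v\in V}\Big|\sum_j\varepsilon_j\varphi(v_j)\Big|\le2\,\E\sup_{v\in V}\Big|\sum_j\varepsilon_jv_j\Big|.
\]
Apply the usual symmetrization, and then this inequality with $\varphi(u)=|u|$. The quantity in Fact~\ref{fact:sampling} is at most
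\[
4\,\E\sup_{\sigma,\sigma'}\Big|\frac1M\sum_j\varepsilon_j\big(\sigma(\xi_j)-\sigma'(\xi_j)\big)\Big|\le8\,\E\max_{\tau\in\cT}\Big|\frac1M\sum_j\varepsilon_j\tau(\xi_j)\Big|.
\]
For each $\tau$, the variables $\varepsilon_j\tau(\xi_j)$ are independent and centered. They are bounded by $B$ in absolute value and have variance at most $B$. By Bernstein's inequality and a union bound, the last maximum exceeds $u$ with probability at most
\[
2|\cT|\exp\Big(-\frac{Mu^2}{2B(1+u)}\Big).
\]
Integrating this tail bound shows that its expectation is $O(\sqrt\beta+\beta)=O(\sqrt\beta)$. \qed

\end{document}
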